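# Completeness of Point Convolutional Networks with d+1 Translations, and a Logarithmic Depth Lower Bound

Claude

*Autonomous unpublished manuscript*

### Abstract

*This paper asks how small the Point Convolutional Neural Networks (PCNN) of Atzmon, Maron and Lipman can be made without losing information about their input. We consider networks with constant input, a fixed positive and strictly decreasing radial basis function (RBF), a fixed set of kernel translations, and no pooling before the last layer.*

*We prove that $d+1$ affinely independent translations and $\lfloor\log_2 n\rfloor+2$ layers separate any two clouds of at most $n$ points in $\mathbb R^d$ that are not translates of each other. This holds for the Gaussian, and for every RBF in the class when the translations have equal length. For the Gaussian with arbitrary positive point weights, $d$ translations fail at every depth.*

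*Over this class of RBFs the order of the depth cannot be improved. For any set of nonzero translations with no opposite pair, and any $n=4^T$, we construct a smooth RBF and two $n$-point clouds, not translates, that no network of depth $\log_4 n$ separates, whatever its width. The RBF depends on $n$ and is not Gaussian.*

## 1 Introduction

A convolutional layer sees its input through a few fixed spatial filters. In PCNN [1] these are translates of one RBF, by default 27 translates on a $3\times3\times3$ grid. Atzmon, Maron and Lipman show that the constant input already gives access, in a limit, to the indicator function and mean curvature vector of a surface. They also report 91.2% accuracy on ModelNet40 with this input, against 92.3% when coordinates are supplied.

We study how far these observations extend. There are three questions: (i) whether the constant input determines every cloud up to translation; (ii) how many kernel translations this takes; and (iii) how many layers it takes.

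The difficulty is that the filters do not grow with the cloud. A point receives one sum per translation and input channel, and cannot inspect the summands. In the first layer it therefore learns a bounded list of numbers, however wide the network is.

Our approach uses the difference of two filters. If $K$ is radial and strictly decreasing and $|y|=|y'|$, then

$$\operatorname{sign}\big(K(v-y)-K(v-y')\big)=\operatorname{sign}\big(v\cdot(y-y')\big).\tag{1}$$

Summed over a subset of the cloud, this filter has opposite signs at the two ends of the subset. So any subset that the network can recognize is split by the next layer. Following the smaller part isolates a point within $\log_2 n$ layers, and all other points can be located relative to it. In $\mathbb R^3$, four translations therefore give a universal approximator (Theorem 1, Corollary 1).

We then give lower bounds on both resources. Theorem 2 treats the number of translations. Theorem 3 shows that the slow splitting really occurs: for a suitable RBF and translations with no opposite pair, each layer learns at most one base-four digit of a point's label. For the regular tetrahedron and the point weights used in [1], the worst-case depth over RBFs thus lies between $\lfloor\log_4n\rfloor+1$ and $\lfloor\log_2n\rfloor+2$.

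## 2 Previous Work

**Point convolutions.** PCNN [1] and KPConv [2] build their kernels from finitely many translates of one profile. We know of no earlier theorem showing that a fixed finite set of such filters separates all finite clouds from constant input.

**Universal networks on point clouds.** PointNet [3] and Deep Sets [4] apply learned functions to the coordinates. Dym and Maron [5] prove universality for rotation equivariant networks with polynomial filters, using networks that grow with the polynomial degree. Amir et al. [6] obtain injective sums over multisets with a number of features proportional to $nd$. Here the network receives no coordinates, and the number of spatial filters is independent of $n$.

**Completeness of message passing.** Standard message passing on distances does not determine every cloud up to congruence [7]. Higher order methods do so in a constant number of rounds [8, 9], and Dym et al. [10] recently gave a complete message-passing architecture. These works handle rotations, which we do not. They allow arbitrary or learned functions of the pairwise geometry before aggregation. Theorem 3 shows that fixing those functions can rule out constant depth, even when the architecture is complete.

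**Colour refinement.** Lemma 1 adapts the standard equivalence between graph networks and colour refinement [11, 12]. On general graphs refinement can take $n-1$ rounds [13]. Following the smaller part of a split is Hopcroft's device [14], and locating points by their distances to anchors is familiar from [8, 9]. The new ingredients are the splitting lemma for fixed filters and the construction in Theorem 3.

## 3 Method

**Notations.** A *cloud* is a finite nonempty set $X=\{x_i\}\subset\mathbb R^d$ with positive weights $\omega_i$. Two clouds are *translates* if their point sets are. An RBF $\Phi:\mathbb R^d\to(0,\infty)$ is *admissible* if it is continuous, integrable, and a strictly decreasing function of $|x|$. The function $K=\Phi*\Phi$ is then positive, radial and strictly decreasing (Appendix A.1). For the Gaussian of width $\sigma$, it is a multiple of $e^{-|x|^2/4\sigma^2}$.

Arbitrary weights include the Voronoi areas considered in [1]. We also use *unit weights*, $\omega_i=1$, and the *density weights* that [1] uses in practice, which up to a constant factor are

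$$\omega_i=\Big(\sum_j\Phi(x_i-x_j)\Big)^{-1}.$$

**Goal.** A network *separates* two clouds if some channel of its last layer has different maxima on them. We want the fewest translations and layers with which every pair of non-translates is separated by some network.

### Network model

Fix $\Phi$ and a finite nonempty set of translations $Y\subset\mathbb R^d$. Extension, convolution, restriction and activation combine into the layer

$$f_i^{t+1}=\operatorname{ReLU}\Big(b+\sum_{y\in Y}W_y\sum_j\omega_jK(x_i-x_j-y)f_j^t\Big),\qquad f_i^0=1.\tag{2}$$

The matrices $W_y$ and the bias $b$ may change between layers. The *depth* is the number of layers. There is no intermediate pooling.

### Class sums

Let $V$ be the disjoint union of two clouds $X,X'$. For $i\in V$ and $C\subset V$, put

$$S_y(i,C)=\sum_j\omega_jK(x_i-x_j-y),$$

where $j$ runs over the points of $C$ in the same cloud as $i$. Define partitions $P_t$ of $V$, starting from $P_0=\{V\}$. Two points share a class of $P_{t+1}$ if their sums $S_y(\cdot,C)$ agree for all $y\in Y$ and $C\in P_t$.

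**Lemma 1.**

*(a) $P_{t+1}$ refines $P_t$.*

*(b) The features at depth $t$ are constant on the classes of $P_t$.*

*(c) Some network of depth $t$ and width at most $|V|$ has final channels spanning all functions that are constant on these classes.*

*(d) If a class of $P_t$ lies in just one cloud, a network of depth $t+1$ and width at most $|V|$ separates the clouds.*

*Proof.* Clearly $P_1$ refines $P_0$. If $P_t$ refines $P_{t-1}$, the sums over its classes determine those over the classes of $P_{t-1}$. This gives (a).

Write $z_i=(S_y(i,C))_{y\in Y,\,C\in P_t}$. If $f^t$ is constant on classes, the argument of the ReLU in (2) is an affine function of $z_i$. This gives (b) by induction.

If the channels of $f^t$ span the class indicators, every affine function of $z_i$ is available. Choose a linear function $\ell$ that is injective on the distinct vectors $z_i$. Let $\tau_1<\dots<\tau_m$ be its values, and take $\tau_0<\tau_1$. The channels $\operatorname{ReLU}(\ell(z_i)-\tau_{k-1})$, $1\le k\le m$, form an invertible triangular matrix on the classes of $P_{t+1}$. This gives (c) by induction.

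For (d), use (c) and one more layer to compute $S_y(\cdot,C)$ for the given class. It is positive on one cloud and zero on the other. ∎

By (a), part (b) remains true with other activations, skip connections, and arbitrary pointwise layers between the convolutions.

### Difference filters

The upper bounds use the following condition.

> **(S)** $Y$ contains affinely independent points $y_0,\dots,y_d$, and either $\Phi$ is Gaussian or these points have equal length.

The centered $3\times3\times3$ grid satisfies (S) for every admissible RBF. So does a regular simplex centered at the origin.

**Lemma 2.** *Assume (S). A class of $P_t$ containing two points of the same cloud splits into at least two classes of $P_{t+1}$.*

*Proof.* Let $C$ be the class and $C'$ its part in that cloud. The vectors $y_l-y_0$ span $\mathbb R^d$. So for some $w=y_l-y_0$, the function $x\cdot w$ is not constant on $C'$. Set

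$$D(v)=\frac{K(v-y_l)}{K(y_l)}-\frac{K(v-y_0)}{K(y_0)}.$$

This has the sign of $v\cdot w$. For equal lengths, that follows from $|v-y_l|^2-|v-y_0|^2=-2v\cdot w$. For the Gaussian it follows from

$$K(v-y)/K(y)=e^{-|v|^2/4\sigma^2}e^{v\cdot y/2\sigma^2}.$$

For $i\in C'$, consider

$$\Delta_i=\sum_{j\in C'}\omega_jD(x_i-x_j)=\frac{S_{y_l}(i,C)}{K(y_l)}-\frac{S_{y_0}(i,C)}{K(y_0)}.$$

It is positive when $x_i$ maximizes $x\cdot w$ on $C'$, and negative when $x_i$ minimizes it. These two points lie in different classes of $P_{t+1}$. ∎

## 4 Properties

### 4.1 Completeness

One recognizable point is enough to recover the rest of the cloud.

**Lemma 3.** *Assume (S). Suppose that every class of $P_{t+1}$ meets both clouds, and that $P_t$ has a class of size two. Then $X'=X+v$ for some $v$, and each class of $P_{t+1}$ consists of a point $x\in X$ and the point $x+v\in X'$.*

*Proof.* The class of size two must be $C=\{j,j'\}$ with one point in each cloud, and it remains a class of $P_{t+1}$. The equality $S_y(j,C)=S_y(j',C)$ gives $\omega_j=\omega_{j'}$.

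Let $i\in X$ and $i'\in X'$ share a class of $P_{t+1}$. Their sums over $C$ agree and $K$ is strictly decreasing, so

$$|x_i-x_j-y_l|=|x_{i'}-x_{j'}-y_l|,\qquad l=0,\dots,d.$$

Distances to $d+1$ affinely independent points determine a point. Hence $x_{i'}=x_i+v$ with $v=x_{j'}-x_j$. Every point of either cloud belongs to such a pair. ∎

**Theorem 1.** *Let $\Phi$ be admissible and assume (S). Any two clouds with at most $n$ points and arbitrary positive weights that are not translates are separated by a network of depth $\lfloor\log_2n\rfloor+2$ and width at most $2n$.*

*Proof.* Put $h=\lfloor\log_2n\rfloor$. By Lemma 1(d), it suffices to show that the clouds are translates if every class of $P_{h+1}$ meets both of them.

Let $C_0=V$, and let $C_{t+1}$ be a smallest class of $P_{t+1}$ inside $C_t$. Each of $C_0,\dots,C_{h+1}$ has at least two points. If $|C_t|>2$, Lemma 2 gives $|C_{t+1}|\le|C_t|/2$. So $|C_h|>2$ would imply

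$$|C_{h+1}|\le 2n/2^{h+1}<2,$$

which is impossible. Thus $|C_h|=2$, and Lemma 3 applies. ∎

This gives universality for global and for pointwise tasks, at a depth independent of the accuracy. The proof is in Appendix A.2.

**Corollary 1.** *Assume (S), use unit or density weights, and fix a compact set of configurations of $n$ distinct points. Networks of depth $\lfloor\log_2n\rfloor+2$ and unrestricted width uniformly approximate:*

1. *every continuous function invariant under translations and permutations, when followed by global max pooling and a fully connected network;*
2. *every continuous per-point function that depends only on the set $X-x_i$, when followed by a pointwise fully connected network.*

### 4.2 Number of translations

**Theorem 2.** *In each of the following cases, there are two clouds that are not translates and that no network of any depth or width separates.*

1. *$\Phi$ is Gaussian, $Y$ lies in an affine hyperplane, and arbitrary positive weights are allowed.*
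2. *$\Phi$ is admissible, $Y$ lies in a hyperplane through the origin, and the weights are unit or density weights.*

*Proof.* Let the hyperplane be $y\cdot u=c$, with $|u|=1$.

In the first case, normalize $K(v)=k(|v|)$ with $k(r)=e^{-r^2/4\sigma^2}$. Give the cloud $\{0,au\}$ the weights solving

$$\begin{pmatrix}k(c)&k(a+c)\\k(a-c)&k(c)\end{pmatrix}\begin{pmatrix}\omega_1\\\omega_2\end{pmatrix}=\begin{pmatrix}1\\1\end{pmatrix}.$$

The matrix tends to $k(c)$ times the identity as $a\to\infty$, so the weights are positive for large $a$. The Gaussian factors along $u$ and $u^\perp$. At both points, the sum over the cloud for translation $y$ is therefore $k(|y-cu|)$, independently of $a$. For two different large values of $a$, every $P_t$ is trivial.

In the second case take $\{0,u,3u\}$ and $\{0,-u,-3u\}$. Reflection in $u^\perp$ exchanges them, fixes every $y$, and preserves the weights. Corresponding points have the same features. ∎

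For the Gaussian and arbitrary positive weights, Theorems 1 and 2 give an exact criterion: all non-translates can be separated **if and only if $Y$ affinely spans $\mathbb R^d$**. With density weights, the same criterion holds among sets $Y$ whose affine hull contains the origin.

### 4.3 Depth

**Overview.** Lemma 2 guarantees only one split per class, while a layer usually produces many. We construct clouds on which refinement nevertheless stays slow. There are three steps.

1. We label points by words in $\{1,2,3,4\}^T$. A cloud consists of four distant, slightly deformed copies of the cloud of the previous order.
2. Interactions between the copies would reveal the last digit of a label at once. We cancel them by a deformation that moves each point closer to one neighbour and farther from another. This allows corrections of either sign while the kernel stays strictly decreasing.
3. A fixed point argument replaces this kernel by a convolution square $\Phi*\Phi$, and accounts for the density weights of the same $\Phi$.

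The outcome is the following theorem, proved in Appendices A.3 and A.4.

**Theorem 3.** *Suppose $y+y'\ne0$ for all $y,y'\in Y$, including $y=y'$. For every $T\ge1$ there are a smooth, rapidly decreasing admissible RBF and two clouds*

$$X^p=\{x_a^p:a\in\{1,2,3,4\}^T\},\qquad p=1,2,$$

*that are not translates and have the following property. With density weights, in every network and for every $t\le T$, the feature of $x_a^p$ at depth $t$ depends only on $a_1,\dots,a_t$.*

*In particular, no network of depth at most $T$ separates these $4^T$-point clouds. The statement also holds with unit weights in place of density weights.*

The two clouds have the same multiset of features, so no other symmetric readout helps. Neither do skip connections or pointwise layers.

Let $D_Y(n)$ be the least depth that suffices, for every admissible RBF, to separate all non-translates with at most $n$ points and density weights.

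**Corollary 2.** *Suppose $Y$ satisfies the hypothesis of Theorem 3 and contains $d+1$ affinely independent points of equal length. A centered regular simplex with $d\ge2$ is an example. Then for $n\ge4$,*

$$\boxed{\ \lfloor\log_4n\rfloor+1\ \le\ D_Y(n)\ \le\ \lfloor\log_2n\rfloor+2.\ }$$

### 4.4 Revisiting the Gaussian

For the Gaussian itself, any cloud that requires large depth is exceptional.

**Proposition 1.** *Let $\Phi$ be Gaussian, assume (S), and use unit or density weights. For almost every $n$-point cloud $X$, depth three suffices to separate $X$ from each non-translate with at most $n$ points.*

*Proof.* Take $\Delta_i$ from Lemma 2 with $C'=X$ and $w=y_1-y_0$. For $i\ne i'$, the difference $\Delta_i-\Delta_{i'}$ is real analytic on $(\mathbb R^d)^n$. It is positive when $x_i$ and $x_{i'}$ are the unique maximizer and minimizer of $x\cdot w$. Hence, for almost every $X$, its points lie in $n$ different classes of $P_1$.

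Suppose depth three does not separate $X$ from $X'$. By Lemma 1(d), every class of $P_2$, and so of $P_1$, meets both clouds. Since $|X'|\le n$, each class of $P_1$ has size two. Lemma 3 shows that the clouds are translates. ∎

## 5 Conclusions

With constant input, four suitably placed translations are enough for PCNN to determine any finite cloud in $\mathbb R^3$ up to translation. Logarithmic depth always suffices. For the regular tetrahedron this depth is asymptotically optimal within a factor of two over admissible RBFs.

These results concern exact expressive power. The separating networks may need very large coefficients, and we make no claim about stability or training. The depth lower bound does not cover the Gaussian, or the default grid, which contains opposite translations. Whether constant depth suffices in either case remains open. We also leave open whether $d$ linearly independent translations suffice with density weights.

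## References

[1] M. Atzmon, H. Maron, Y. Lipman. Point convolutional neural networks by extension operators. arXiv:1803.10091, 2018.

[2] H. Thomas et al. KPConv: Flexible and deformable convolution for point clouds. ICCV, 2019.

[3] C. R. Qi, H. Su, K. Mo, L. J. Guibas. PointNet: Deep learning on point sets for 3D classification and segmentation. CVPR, 2017.

[4] M. Zaheer et al. Deep sets. NeurIPS, 2017.

[5] N. Dym, H. Maron. On the universality of rotation equivariant point cloud networks. arXiv:2010.02449, 2020.

[6] T. Amir, S. J. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.

[7] S. N. Pozdnyakov, M. Ceriotti. Incompleteness of graph neural networks for points clouds in three dimensions. arXiv:2201.07136, 2022.

[8] S. Hordan, T. Amir, S. J. Gortler, N. Dym. Complete neural networks for complete Euclidean graphs. arXiv:2301.13821, 2023.

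[9] V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache, P. Barceló. Three iterations of (d−1)-WL test distinguish non isometric clouds of d-dimensional points. NeurIPS, 2023.

[10] N. Dym, T. Amir, G. C. Dang, C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384, 2026.

[11] C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. AAAI, 2019.

[12] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

[13] S. Kiefer, B. D. McKay. The iteration number of colour refinement. ICALP, 2020.

[14] J. Hopcroft. An n log n algorithm for minimizing states in a finite automaton. In *Theory of Machines and Computations*, 1971.

[15] M. Leshno, V. Y. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

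## A Proofs

### A.1 Monotonicity of the convolution square

Let $0\le r<r'$ and $|e|=1$. Let $H=\{z:z\cdot e<(r+r')/2\}$, and write $z^*$ for the reflection of $z$ in $\partial H$. Then

$$K(re)-K(r'e)=\int_H\big(\Phi(z)-\Phi(z^*)\big)\big(\Phi(z-re)-\Phi(z-r'e)\big)\,dz.$$

Both factors are positive on $H$, so $K$ is strictly decreasing. ∎

### A.2 Universality

*Proof of Corollary 1.* Put $h=\lfloor\log_2n\rfloor$. The pooled features of networks of depth $h+2$ are continuous in the configuration. By Theorem 1, any two configurations on which they all agree have the same target value. By the Stone–Weierstrass theorem, the target is a uniform limit of polynomials in finitely many such features. Finitely many networks can run in parallel. A ReLU network with one hidden layer approximates any continuous function on a compact set [15], which proves the first claim.

For the second, suppose $i\in X$ and $i'\in X'$ have equal features in every network of depth $h+2$. By Lemma 1(c), they share a class of $P_{h+2}$. For each $C\in P_{h+1}$, the sums $S_y(i,C)$ and $S_y(i',C)$ are equal and at least one is positive. So $C$ meets both clouds. The proof of Theorem 1 and Lemma 3 now give $X-x_i=X'-x_{i'}$. The same approximation argument applies to the compact set of pairs $(X,i)$. ∎

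### A.3 Construction of the clouds

Assume $y+y'\ne0$ for all $y,y'\in Y$. Write $[4]=\{1,2,3,4\}$ and $\rho=\max_{y\in Y}|y|$. For a label $a$, let $a|_s$ denote its first $s$ digits.

**Lemma 4.** *For every $T\ge1$ there are points $x_a^p$, with $p\in\{1,2\}$ and $a\in[4]^T$, and a positive radial Schwartz function $\Psi$ with negative radial derivative away from the origin, such that:*

1. *the numbers $|x_a^p-x_b^p-y|$, over all $p$, $a\ne b$ and $y\in Y$, are distinct and exceed $\rho$;*
2. *for $0\le s<T$, $\beta\in[4]^s$ and $y\in Y$, the sum*
$$\sum_{b:\ b|_s=\beta}\Psi(x_a^p-x_b^p-y)$$
*depends on $(p,a)$ only through $a|_{s+1}$.*

*Proof.* For labelled points, call a triple $(a,b,y)$ with $a\ne b$ an *entry*, and call $|x_a-x_b-y|$ its *radius*.

**Generic position.** The squared radii of different entries are different polynomials in the points. If the unordered pairs of labels differ, the quadratic parts differ. For the same ordered pair, the linear parts differ because $y\ne y'$. For reversed pairs, they differ because $y+y'\ne0$. An arbitrarily small perturbation therefore makes all radii distinct.

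**Designs.** Fix a unit vector $u$. A *design of order $T$* consists of points $x_a$, $a\in[4]^T$, and a positive value $A_y(a,b)$ for each entry, subject to three conditions.

- **(D1)** The radii are distinct and exceed $\rho$, and the values strictly decrease as the radius increases.
- **(D2)** If $a_T\ne b_T$, then $(x_a-x_b-y)\cdot u$ has the sign of $a_T-b_T$.
- **(D3)** For $0\le s<T$, $\beta\in[4]^s$ and $y\in Y$, the sum $\sum_{b\ne a,\ b|_s=\beta}A_y(a,b)$ depends on $a$ only through $a|_{s+1}$.

For $T=1$, take a small generic perturbation of the points $aRu$ with $R$ large. Assign values by any positive strictly decreasing function of the radius. Condition (D3) imposes nothing.

**Induction step: the points.** Given a design of order $T$, put

$$\xi=(0,1,-1,0),\qquad \Sigma=\begin{pmatrix}0&1&-1&0\\1&0&0&-1\\-1&0&0&1\\0&-1&1&0\end{pmatrix}.$$

Each row of $\Sigma$ sums to zero and contains exactly one $1$. Whenever $\Sigma_{kl}\ne0$, it is the sign of $(k-l)(\xi_k-\xi_l)$.

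Move each $x_a$ by $\tau\xi_{a_T}u$. The derivative at $\tau=0$ of the radius of $(a,b,y)$ is

$$\frac{(x_a-x_b-y)\cdot u}{|x_a-x_b-y|}\,(\xi_{a_T}-\xi_{b_T}).$$

By (D2), its sign is $\Sigma_{a_Tb_T}$ whenever that number is nonzero.

Write $ap$ for the label $a$ followed by a digit $p\in[4]$, and define

$$x_{ap}=x_a+p\delta\,\xi_{a_T}u+pRu+\zeta_{ap}.$$

Call an entry $(ap,bq,y)$ *near* if $p=q$, and *far* otherwise. Each old entry has four near copies. Choose $\delta>0$ small, then $R$ large, then the vectors $\zeta_{ap}$ small and generic, so that:

- the near radii exceed $\rho$, and copies of different old entries are ordered as the old radii were;
- the radii of the four copies of $(a,b,y)$ increase with $p$ if $\Sigma_{a_Tb_T}=1$, and decrease with $p$ if $\Sigma_{a_Tb_T}=-1$;
- every far radius exceeds every near radius, and (D2) holds for the new last digit;
- all radii are distinct.

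**Induction step: the values.** The points are now fixed. For small $\eta>0$, give an entry of radius $r$ the provisional value

$$\begin{cases}A_y(a,b)-p\eta\,\Sigma_{a_Tb_T}-\eta^2r&\text{for a near entry }(ap,bp,y),\\ \eta^2e^{-r}&\text{for a far entry.}\end{cases}$$

For fixed $ap$, $y$ and $\beta\in[4]^{T-1}$, call the set of entries $(ap,bq,y)$ with $b|_{T-1}=\beta$ a *row*. The rows partition the entries. Since $\Sigma$ has zero diagonal and zero row sums, the provisional values in a row add up to

$$\sum_{b\ne a,\ b|_{T-1}=\beta}A_y(a,b)+O(\eta^2).$$

Each row contains exactly one near entry with $\Sigma_{a_Tb_T}=1$. Subtract the $O(\eta^2)$ error from that entry. The resulting values $A'$ satisfy

$$\sum_{bq\ne ap,\ b|_{T-1}=\beta}A'_y(ap,bq)=\sum_{b\ne a,\ b|_{T-1}=\beta}A_y(a,b).\tag{3}$$

For small $\eta$ all values are positive. There are four comparisons to check for (D1).

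- Copies of different old entries keep their order, since their values moved by $O(\eta)$.
- Copies of one old entry with $\Sigma_{a_Tb_T}\ne0$ are correctly ordered by the term of order $\eta$.
- Copies of one old entry with $\Sigma_{a_Tb_T}=0$ were not corrected, and are ordered by $-\eta^2r$.
- Far values decrease with the radius and lie below all near values.

For $s\le T-1$, condition (D3) follows by summing (3) and using the old design. For $s=T$ it imposes nothing. Thus designs of every order exist.

**The two clouds.** Start from a design of order $T$. Repeat the induction step with $p\in\{1,2\}$, discarding the far entries before correcting the rows. Put $x_a^p=x_{ap}$. The same argument gives distinct radii above $\rho$, strictly decreasing positive values, and (3) within each of the two clouds.

Choose $\Psi$ to interpolate these finitely many values at their radii. The terms $b\ne a$ in the second claim have the required sum by (3) and (D3). The term $b=a$ contributes $\Psi(y)$ if $a|_s=\beta$ and nothing otherwise, which depends only on $a|_s$. ∎

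### A.4 Realization by an extension operator

*Proof of Theorem 3.* Take the points and the function $\Psi$ from Lemma 4. The two clouds have disjoint sets of radii, so they are not translates.

Index the rows by $\nu=(p,a,\beta,y)$ with $\beta\in[4]^{T-1}$, and put

$$\Theta_\nu=\sum_{b:\ b|_{T-1}=\beta}\Psi(x_a^p-x_b^p-y).$$

In each row select one term with $b\ne a$. Let $\chi_\nu$ be a smooth radial function equal to $1$ at the radius of that term. Take it supported in a thin shell that avoids all other radii and the closed ball of radius $\rho$. There is $\theta_0>0$ such that

$$\Psi_\theta=\Psi+\sum_\nu\theta_\nu\chi_\nu$$

is admissible whenever $\|\theta\|_\infty\le\theta_0$. Because the radii are distinct, replacing $\Psi$ by $\Psi_\theta$ changes the sum in row $\nu$ to exactly $\Theta_\nu+\theta_\nu$.

Let $\varphi\ge0$ be smooth, radial and nonincreasing, with integral one and support in the ball of radius $\varepsilon$. Take $2\varepsilon$ smaller than $\min_{y\in Y}|y|$ and than all distances between distinct points of a cloud. For $\lambda>0$, define the admissible RBF

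$$\Phi_\theta=\varphi+\lambda\Psi_\theta,\qquad K_\theta=\Phi_\theta*\Phi_\theta.$$

Every vector $v=x_a^p-x_b^p-y$, including those with $a=b$, lies outside the support of $\varphi*\varphi$. Therefore

$$\frac{K_\theta(v)}{2\lambda}=(\varphi*\Psi_\theta)(v)+\frac\lambda2(\Psi_\theta*\Psi_\theta)(v).$$

The density weights of $\Phi_\theta$ satisfy

$$\varphi(0)\,\omega_b^p=\Big(1+\frac{\lambda}{\varphi(0)}\sum_{b'}\Psi_\theta(x_b^p-x_{b'}^p)\Big)^{-1}.$$

Define $e(\theta)$ by

$$\frac{\varphi(0)}{2\lambda}\sum_{b:\ b|_{T-1}=\beta}\omega_b^pK_\theta(x_a^p-x_b^p-y)=\Theta_\nu+\theta_\nu+e_\nu(\theta).\tag{4}$$

It is continuous in $\theta$. The functions $\Psi_\theta$ are uniformly Lipschitz, so $\varphi*\Psi_\theta\to\Psi_\theta$ uniformly as $\varepsilon\to0$. Choosing first $\varepsilon$ and then $\lambda$ small gives $\|e(\theta)\|_\infty\le\theta_0$ on the whole cube $\|\theta\|_\infty\le\theta_0$.

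By Brouwer's theorem, the map $\theta\mapsto-e(\theta)$ has a fixed point in this cube. Take $\Phi=\Phi_\theta$ at that point. The left side of (4) now equals $\Theta_\nu$ for every row.

Sum (4) over the rows whose word extends a given $\beta\in[4]^s$, with $s<T$, and apply Lemma 4. This shows that

$$\sum_{b:\ b|_s=\beta}\omega_b^pK(x_a^p-x_b^p-y)$$

depends on $(p,a)$ only through $a|_{s+1}$. By (2), if the features at depth $s$ depend only on the first $s$ digits, those at depth $s+1$ depend only on the first $s+1$. The input is constant, so the claim follows by induction.

For unit weights, use the same argument with $\varphi(0)\omega_b^p$ replaced by $1$ in (4). ∎
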